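# A Polynomial-Time Approximate Test for Rational Stochastic Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning algorithms based on multiplicity automata (MA) may return hypotheses that are not probability distributions, and it is undecidable whether they are. Habrard, Denis and Esposito introduced a larger class, the pseudo-stochastic rational languages, and proved it decidable in polynomial time. A member of that class can, however, be infinitely far from every distribution. We strengthen their theorem. For every $\alpha>1$, we give a deterministic test, polynomial in the size of the MA and in $1/\delta$, which accepts all stochastic languages and accepts only pseudo-stochastic languages within $\ell^\alpha$ distance $\delta$ of an explicit distribution. No bound on the spectral gap or on the length of words is assumed. Unless P = NP, one can neither take $\alpha=1$ nor replace $1/\delta$ by $\log(1/\delta)$. We also show that the original decision problem is complete for probabilistic logarithmic space, and hence lies in NC².

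## 1 Introduction

Probabilistic grammatical inference seeks to estimate a distribution over words, or *stochastic language*, from a random sample. Multiplicity automata are convenient hypotheses for this task, because they can be minimized and learned by linear algebra, as in the algorithm DEES [14]. The price is that their parameters may be negative. No algorithm can tell whether a given MA computes a stochastic language [13].

Habrard, Denis and Esposito [18] answered this difficulty with a relaxation. A series is *pseudo-stochastic* if its values sum to 1 and it has an MA whose transition matrices add up to a matrix of spectral radius less than 1. This class contains all rational stochastic languages and the hypotheses of DEES on large samples. The main result of [18] is that it is decidable in polynomial time. But the definition allows massive cancellation, so passing this test does not bring a series close to any distribution.

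Later work has studied stronger forms of convergence. Bailly and Denis [4] showed that absolute convergence is semi-decidable, with no polynomial time bound. Even powers of a rational series are rational and nonnegative, which makes the $\ell^2,\ell^4,\dots$ norms tractable [5, 12]. Odd norms are hard to compute [12, 21]. Recent algorithms approximate total variation distances by repeatedly compressing large families of vectors, using Lewis weights [8] or zonotopes [16]. Two obstacles arise in our setting. Convergence is not given, and has to be certified. Moreover, typical words may be exponentially long, so that processing them letter by letter is too slow, while repeated squaring amplifies an inverse-polynomial distortion beyond control.

We improve the theorem of [18] in two ways. The main one (Theorem 1) keeps the polynomial running time and strengthens the conclusion. Our test still accepts all stochastic languages and, eventually, the hypotheses of DEES. In addition, every accepted series is within any prescribed $\ell^\alpha$ distance of a distribution. The difficult range is $1<\alpha<2$, which even powers do not control. We handle it by a one-sided compression, which never decreases an $\ell^\alpha$ norm and yet preserves positivity and changes the total sum only by an exponentially small amount. Theorem 2 shows that the range $\alpha>1$ is optimal unless P = NP. The second improvement (Theorem 3) keeps the original problem and determines its exact complexity. It builds on the approach of Hoang and Thierauf [20] to matrix stability.

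Section 2 fixes the notation and associates a distribution with each pseudo-stochastic language. Section 3 presents the test, and Section 4 the complexity results. Three longer proofs are placed in the Annex.

## 2 Definitions and notations

### 2.1 Rational series and multiplicity automata

A *series* over a finite alphabet $\Sigma$ is a map $r:\Sigma^*\to\mathbb R$. We write $\varepsilon$ for the empty word, $\dot u r$ for the series $w\mapsto r(uw)$, and $y^+=\max(y,0)$. For a finite language $L$, let $r(L)=\sum_{w\in L}r(w)$. Let $r(u\Sigma^*)=\lim_t r(u\Sigma^{\le t})$ when this limit exists. A *stochastic language* is a nonnegative series with $r(\Sigma^*)=1$.

For $1\le\alpha\le\infty$, let $\|r\|_\alpha$ be the $\ell^\alpha$ norm of $r$, and let $D_\alpha(r,s)=\|r-s\|_\alpha$. These quantities are nonincreasing in $\alpha$. For a matrix or a vector $X$, let $\|X\|$ be the sum of the absolute values of its entries. This norm is submultiplicative.

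An MA $A$ with $n$ states consists of a row vector $\iota$, of $n\times n$ matrices $M_x$ for $x\in\Sigma$, and of a column vector $\tau$. It computes $r_A(w)=\iota M_w\tau$, where $M_{x_1\cdots x_t}=M_{x_1}\cdots M_{x_t}$. We put $M=\sum_xM_x$ and denote its spectral radius by $\rho(A)$. Inputs of algorithms have rational parameters written in binary. The alphabet is part of the input, whose length is denoted by $|A|$.

We use the following classical facts [7, 22]. An MA can be minimized in polynomial time. If $A$ is minimal, there are words $u_1,\dots,u_n,v_1,\dots,v_n$ of length less than $n$ such that the matrix $U$ with rows $\iota M_{u_i}$ and the matrix $V$ with columns $M_{v_j}\tau$ are invertible. The span of all the $M_w$ has a basis made of matrices $M_w$ with $|w|<n^2$. All these words can be found in polynomial time.

**Definition 1 ([18]).** A series $r$ is *pseudo-stochastic* if it is computed by an MA $A$ with $\rho(A)<1$, and $r(\Sigma^*)=1$.

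The first part of the next lemma is essentially Lemma 1 of [18].

**Lemma 1.** *Let $r$ be computed by an MA with $n$ states.*

1. *The following are equivalent: (i) some MA for $r$ has $\rho<1$; (ii) $r(u\Sigma^tv)\to0$ for all $u,v$ of length less than $n$; (iii) every minimal MA for $r$ has $\rho<1$.*
2. *Suppose that $r$ is stochastic and that $A$ is a minimal MA for $r$. Let $K$ be the cone of finite nonnegative combinations of the $M_w$, and let $\kappa=\|U\|\|U^{-1}\|\|V\|\|V^{-1}\|$. Then $\rho(A)<1$ and, for all $X_1,\dots,X_N\in K$,*
$$\sum_i\|X_i\|\le\kappa\Big\|\sum_iX_i\Big\|,\qquad \sum_{t\ge0}\|M^t\|\le\sum_w\|M_w\|\le\kappa\|(I-M)^{-1}\|.\tag{1}$$

*Proof.* The implications (iii) ⇒ (i) ⇒ (ii) are immediate. In a minimal MA, the entries of $UM^tV$ are the numbers $r(u_i\Sigma^tv_j)$, so (ii) implies $M^t\to0$, and hence (iii).

A stochastic language satisfies (ii). For $X\in K$, the entries of $UXV$ are nonnegative combinations of values of $r$. Thus $\sum_i\|UX_iV\|=\|U(\sum_iX_i)V\|$, which gives the first inequality. To get the last one, apply it to the $M_w$ with $|w|\le t$ and let $t\to\infty$. ∎

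### 2.2 From pseudo-stochastic to stochastic languages

In [14, 18], a series $p_r$ is derived from $r$ by pruning the sets $u\Sigma^*$ with $r(u\Sigma^*)\le0$ and normalizing locally. Without absolute convergence, this may fail to give a distribution.

**Example.** Let $\iota=(1,0)$, $\tau=(0,1)^{\mathsf T}$ and
$$M_a=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad M_b=\begin{pmatrix}-1&1\\0&0\end{pmatrix}.$$
Then $M^2=0$ and $r(\Sigma^*)=1$, so $r$ is pseudo-stochastic. Since $r(a^jb\Sigma^*)=0$ for all $j$, pruning keeps only $a^*$, on which $r$ vanishes. Hence $p_r=0$. Moreover $r(a^jbb)=-1$ for all $j$, so $D_\alpha(r,q)=\infty$ for every stochastic language $q$ and every finite $\alpha$.

Choosing the length of the word before its letters repairs the construction.

**Lemma 2.** *With every pseudo-stochastic language $r$ one can associate a stochastic language $q_r$ such that $0\le q_r\le r^+$. The value $q_r(w)$ is computable in polynomial time from $w$ and any MA for $r$. If $r$ is stochastic, then $q_r=r$.*

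*Proof.* Let $F(-1)=0$ and $F(t)=\min\big(1,\max_{0\le j\le t}r(\Sigma^{\le j})^+\big)$. Then $F(t)\to1$ and
$$0\le F(t)-F(t-1)\le r(\Sigma^t)^+.$$
Fix $t$. For $|u|\le t$, let $c(u)=r(u\Sigma^{t-|u|})^+$. If $|u|<t$, then $c(u)\le\sum_{y\in\Sigma}c(uy)$. With the convention $0/0=0$, define
$$m_t(\varepsilon)=F(t)-F(t-1),\qquad m_t(ux)=m_t(u)\frac{c(ux)}{\sum_yc(uy)}.$$
By induction on $|u|$, we have $0\le m_t(u)\le c(u)$ and, when $|u|<t$, $\sum_xm_t(ux)=m_t(u)$.

Set $q_r(w)=m_{|w|}(w)$. Then $q_r\le r^+$ and $q_r(\Sigma^t)=F(t)-F(t-1)$, so $q_r$ is stochastic. Each value is a product of $|w|+1$ rationals computable in polynomial time. If $r$ is stochastic, then $q_r\le r$ and both have sum 1, so they are equal. ∎

In particular,
$$|r(w)-q_r(w)|=|r(w)|-q_r(w)\le|r(w)|.\tag{2}$$

## 3 Testing rational stochastic languages

**Theorem 1.** *Fix $\alpha\in(1,\infty]$. There is a deterministic algorithm which, given an MA $A$ and a number $\delta\in\{1,\frac12,\frac13,\dots\}$, runs in time polynomial in $|A|$ and $1/\delta$ and has the following properties.*

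- *(a) If $r_A$ is stochastic, then $A$ is accepted.*
- *(b) If $A$ is accepted, then $r_A$ is pseudo-stochastic and $D_\alpha(r_A,q_{r_A})\le\delta$.*
- *(c) Let $A_1,A_2,\dots$ compute pseudo-stochastic languages. Suppose that their parameters converge to those of a minimal MA, possibly with real parameters, that computes a stochastic language. Then, for each $\delta$, all but finitely many $A_j$ are accepted.*

With probability one, the outputs of DEES on growing samples are eventually pseudo-stochastic and converge to the canonical representation of the target, which is minimal [14, 18]. Property (c) therefore applies to them when their parameters are chosen rational.

Throughout this section, $k\ge1$ is a fixed integer and $\nu=1+1/k$. The main task is to certify that $\|r\|_\nu\le2$.

### 3.1 Compressing lists of vectors

For a finite list $\mathcal X$ of vectors, let $S(\mathcal X)$ be its sum. We say that $\mathcal Y$ *dominates* $\mathcal X$, and write $\mathcal X\preceq\mathcal Y$, if
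$$\sum_{x\in\mathcal X}|f(x)|^\nu\le\sum_{y\in\mathcal Y}|f(y)|^\nu\quad\text{for every linear form }f.$$
This relation is transitive, and it is compatible with the concatenation $\sqcup$ of lists.

For lists of matrices, let $\mathcal X\mathcal X'$ be the list of all products, and let $\|\mathcal X\|=\sum_{X\in\mathcal X}\|X\|$. Since $f(XX')$ is linear in each factor,
$$\mathcal X\preceq\mathcal Y\ \text{ and }\ \mathcal X'\preceq\mathcal Y'\quad\Longrightarrow\quad\mathcal X\mathcal X'\preceq\mathcal Y\mathcal X'\preceq\mathcal Y\mathcal Y'.\tag{3}$$

A list of $N$ copies of $x$ is dominated by the single vector $N^{1/\nu}x$. As $\nu>1$, this uses only a small part of the sum $Nx$. The next lemma extends this observation to arbitrary lists.

**Lemma 3.** *Let $d\ge1$ and $B\ge3$ be integers, and let $N_0=(48d^3B)^{k+1}$. Let $\mathcal X$ be a list of $N$ vectors of $\mathbb Q^d$, where $N_0<N\le2^B$, whose coordinates have absolute value at most $2^B$. One can compute in polynomial time a list $\mathcal Y$ of at most $N/2$ vectors such that:*

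1. *$\mathcal X\preceq\mathcal Y$;*
2. *each vector of $\mathcal Y$ is a nonnegative combination of vectors of $\mathcal X$ and of the unit vectors $e_1,\dots,e_d$;*
3. *each coordinate of $S(\mathcal Y)-S(\mathcal X)$ has absolute value at most $2^{-B}$;*
4. *the coordinates in $\mathcal Y$ are dyadic numbers with $O(B)$ bits.*

*Proof.* See Annex 6.1. Two known tools are used: outlier removal [9, 15] and barycentric spanners [3]. ∎

### 3.2 Certifying convergence

Let $A$ be minimal, with $\rho(A)<1$. Choose a basis $E_1,\dots,E_d$ of the algebra spanned by the $M_w$, such that each $E_j$ is one of the $M_w$. We apply Lemma 3 to coordinates in this basis, so that the unit vectors belong to the cone $K$.

Compute a power of two $C\ge4$ such that:

- $C$ is at least $\kappa$, $\ \kappa\|(I-M)^{-1}\|$, $\ \|\iota\|\|\tau\|$ and $\sum_j\|E_j\|$;
- every $X$ in the algebra has coordinates of absolute value at most $C\|X\|$.

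Linear algebra gives such a $C$ in polynomial time, so $\log C$ is polynomial in $|A|$. Put $m=8\log_2C$. Let $B$ be the least integer such that, with $N_0$ as in Lemma 3,
$$B\ge\max(3,|\Sigma|),\qquad 2^B\ge2N_0^2,\qquad 2^B\ge BC^7(5C)^m.\tag{4}$$
The numbers $m$, $B$ and $N_0$ are polynomial in $|A|$.

The procedure Shrink takes a list of at most $2N_0^2$ matrices. If the list has at most $N_0$ entries, it is first padded with zeros to length $N_0+1$. Lemma 3 is then applied until at most $N_0$ entries remain, which takes between 1 and $B$ applications. If some coordinate exceeds $2^B$ in absolute value before an application, the whole algorithm rejects.

> **Algorithm 1.** Certifying that $\|r\|_\nu\le2$.
>
> **Input:** an MA $A$. **Output:** accept or reject.
>
> 1. Reject if $r_A$ is not pseudo-stochastic, using the test of [18].
> 2. Minimize $A$, and compute $E_1,\dots,E_d$, $C$, $m$ and $B$.
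> 3. $\mathcal P_0\leftarrow(M_x)_{x\in\Sigma}$ and $\mathcal Q_0\leftarrow(I)$.
> 4. For $i=0,\dots,m-1$: $\ \mathcal P_{i+1}\leftarrow\mathrm{Shrink}(\mathcal P_i\mathcal P_i)$ and $\mathcal Q_{i+1}\leftarrow\mathrm{Shrink}(\mathcal Q_i\sqcup\mathcal P_i\mathcal Q_i)$.
> 5. Accept if and only if $\|\mathcal P_m\|\le\frac12$ and
> $$\sum_{X\in\mathcal Q_m}|\iota X\tau|+2\|\iota\|\|\tau\|\|\mathcal P_m\|\|\mathcal Q_m\|\le2.$$

**Lemma 4.** *Algorithm 1 accepts every MA that computes a stochastic language.*

*Proof.* See Annex 6.2. ∎

**Proposition 1.** *Algorithm 1 runs in polynomial time. If it accepts $A$, then $\|r_A\|_\nu\le2$.*

*Proof.* All lists have at most $2N_0^2$ entries, and each call of Shrink returns coordinates with $O(B)$ bits. This gives the time bound.

By (3) and induction, $\mathcal P_i$ dominates $(M_w)_{|w|=2^i}$ and $\mathcal Q_i$ dominates $(M_w)_{|w|<2^i}$. Put $T=2^m$. For $j\ge0$, the list $\mathcal P_m^{\,j}\mathcal Q_m$ then dominates the list of the $M_w$ with $jT\le|w|<(j+1)T$.

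Apply domination to the form $X\mapsto\iota X\tau$, and bound the $\ell^\nu$ norm by the $\ell^1$ norm. The restriction of $r_A$ to these words has $\ell^\nu$ norm at most $\sum_{X\in\mathcal P_m^j\mathcal Q_m}|\iota X\tau|$. Summing over $j$ gives
$$\|r_A\|_\nu\le\sum_{X\in\mathcal Q_m}|\iota X\tau|+\|\iota\|\|\tau\|\|\mathcal Q_m\|\sum_{j\ge1}\|\mathcal P_m\|^j\le2.\qquad∎$$

### 3.3 Certifying proximity to a distribution

It remains to examine the words on which $|r|$ is large. For probabilistic automata, de la Higuera and Oncina [19] find such words by bounding their length and searching among prefixes. We need a length bound for signed series. Its proof is a shift-invariance argument in the spirit of [11].

**Lemma 5.** *If $r$ has an MA with $n$ states and $\|r\|_2<\infty$, then $(|w|+1)\,r(w)^2\le n\|r\|_2^2$ for every word $w$.*

*Proof.* The series $\dot ur$ satisfy $\|\dot ur\|_2\le\|r\|_2$ and span a space of dimension at most $n$. Let $(g_i)$ be an orthonormal basis of this space, and put $\Lambda(v)=\sum_ig_i(v)^2$. Then $\sum_v\Lambda(v)\le n$. If $w=uv$, the Cauchy–Schwarz inequality gives $r(w)^2=(\dot ur)(v)^2\le\Lambda(v)\|r\|_2^2$. Sum over the $|w|+1$ suffixes $v$ of $w$. ∎

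*Proof of Theorem 1.* Choose $k$ with $1+2/k\le\alpha$, and write $r=r_A$. Reject if $r$ is not pseudo-stochastic. Otherwise, accept if and only if one of the two following tests succeeds.

*First test.* Run Algorithm 1, and fail if it rejects. If it accepts, then $\|r\|_2\le\|r\|_\nu\le2$. Put
$$\eta=(\delta^3/4)^k,\qquad \ell=\lceil4n/\eta^2\rceil,\qquad W=\Big\{u\in\Sigma^{\le\ell}:\sum_{|v|\le\ell-|u|}r(uv)^2>\eta^2\Big\}.$$
By Lemma 5, $W$ contains every word $w$ with $|r(w)|>\eta$. It is prefix-closed and has at most $4/\eta^2$ words of each length. Membership in $W$ is decidable in polynomial time, because $w\mapsto r(w)^2$ is computed by the Kronecker square of $A$. A breadth-first search therefore lists $W$ in polynomial time. The test succeeds if $r=q_r$ on $W$.

By Lemmas 2 and 4, every stochastic language passes this test, which proves (a). Conversely, if the test succeeds, then $\|r-q_r\|_\infty\le\eta$ by (2). Using (2) again,
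$$\sum_w|r(w)-q_r(w)|^{1+2/k}\le\eta^{1/k}\sum_w|r(w)|^\nu\le4\eta^{1/k}=\delta^3\le\delta^{1+2/k}.$$
Hence $D_\alpha(r,q_r)\le\delta$.

*Second test.* This test is needed only for (c). It is a truncated search for a proof of absolute convergence, in the spirit of [4]. On the input MA, put $a_t=\sum_{|w|=t}\|M_w\|$ and $b_t=\sum_{|w|<t}\|M_w\|$. The test succeeds if, for some $t\ge1$ with $(|\Sigma|+1)^t\le|A|$,
$$a_t<1\quad\text{and}\quad\sum_{|w|<t}|r(w)|+\|\iota\|\|\tau\|\frac{a_tb_t}{1-a_t}<1+\delta.\tag{5}$$
This takes polynomial time. Cutting words into blocks of length $t$ shows that (5) implies $\|r\|_1<1+\delta$. By (2), we then have $D_\alpha(r,q_r)\le D_1(r,q_r)=\|r\|_1-1<\delta$. This completes the proof of (b).

Finally, let $A_j\to A$ as in (c). By (1), the limit $A$ has $a_t\to0$ and $b_t$ bounded, so it satisfies (5) for some $t$. By continuity, so does $A_j$ for all large $j$. Only finitely many inputs have length less than $(|\Sigma|+1)^t$, and each of them other than $A$ occurs finitely often in the convergent sequence. So for large $j$, either $A_j=A$ and the first test succeeds, or the second test succeeds. ∎

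The degree of the polynomial time bound is $O(k)$. When the spectral radius stays away from 1, the method also certifies absolute convergence.

**Corollary 1.** *Fix $\Sigma$ and $\rho_0\in(0,1)$. There is a deterministic polynomial-time algorithm that accepts every MA $A$ with $\rho(A)\le\rho_0$ computing a stochastic language, and accepts only MA computing absolutely convergent pseudo-stochastic languages.*

*Proof.* Fix a rational $z$ with $1<z<1/\rho_0$, and $k$ with $z^{k+1}>|\Sigma|$. Reject unless $z\rho(A)<1$, $r(\Sigma^*)=1$ and $c=\iota(I-zM)^{-1}\tau>0$. Run Algorithm 1 on the series $w\mapsto z^{|w|}r(w)/c$, which is stochastic whenever $r$ is. If it accepts, Hölder's inequality with exponents $\nu$ and $k+1$ gives
$$\|r\|_1\le2c\,\big(1-|\Sigma|z^{-(k+1)}\big)^{-1/(k+1)}.\qquad∎$$

## 4 Complexity of the decision problems

We first show that the restrictions in Theorem 1 are needed.

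**Theorem 2.** *Let $\mathcal C$ be a set of MA over two letters that contains all MA computing stochastic languages, and only MA computing absolutely convergent series. Then $\mathcal C$ is coNP-hard. Moreover, unless P = NP, properties (a) and (b) of Theorem 1 cannot be achieved:*

1. *in polynomial time for $\alpha=1$, even with $\delta=1$;*
2. *in time polynomial in $|A|$ and $\log(1/\delta)$, for any $\alpha$.*

*Proof.* Take a CNF formula with $t$ variables and $c\ge5$ clauses, each on three distinct variables. For $w\in\{0,1\}^t$, let $f(w)$ be the number of clauses falsified by $w$, and put $g(w)=2f(w)-1$. Let $g$ vanish on all other words. The series $g$ has an MA of polynomial size, with one branch per clause and one for the constant. Its sum is the positive integer $s=2^t(c/4-1)$.

The star construction yields, in polynomial time, an MA for the series $r$ defined by
$$r(w_1\cdots w_j)=(s+1)^{-j-1}g(w_1)\cdots g(w_j)\qquad(j\ge0,\ |w_i|=t),$$
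and equal to zero elsewhere. If the formula is unsatisfiable, then $g\ge0$ and $r$ is stochastic. If $w$ satisfies it, then $g(w)=-1$, so $\|g\|_1\ge s+2$ and $\|r\|_1=\infty$. This proves the hardness of $\mathcal C$, and item 1.

In the satisfiable case we also have $r(w)=-(s+1)^{-2}$. Thus $D_\alpha(r,q)\ge(s+1)^{-2}$ for every stochastic language $q$. Taking $\delta=(s+1)^{-3}$ proves item 2. ∎

We now return to the problem considered in [18]. Let PL denote unbounded-error probabilistic logarithmic space, and recall that PL ⊆ NC² ⊆ P [10].

**Theorem 3.** *Deciding whether an MA computes a pseudo-stochastic language is PL-complete under logarithmic-space many-one reductions. Moreover, every set that contains all MA computing stochastic languages, and only MA computing pseudo-stochastic languages, is PL-hard, even over one letter.*

*Proof.* See Annex 6.3. ∎

## 5 Conclusion

Although it is undecidable whether an MA computes a stochastic language, the approximate version of this question can be solved in deterministic polynomial time for every distance $D_\alpha$ with $\alpha>1$. For $\alpha=1$ it is coNP-hard. The resulting classes keep the properties that motivated pseudo-stochastic languages, and each of their members is close to an explicit distribution. The original class is PL-complete.

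These results are theoretical: the polynomial in Theorem 1 has a large degree, which grows like $1/(\alpha-1)$. We do not know whether a deterministic algorithm can have a degree independent of $\alpha$.

## References

1. E. Allender, V. Arvind, M. Mahajan. Arithmetic complexity, Kleene closure, and formal power series. *Theory Comput. Syst.* 36, 2003.
2. E. Allender, M. Ogihara. Relationships among PL, #L, and the determinant. *RAIRO Theor. Inform. Appl.* 30, 1996.
3. B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74, 2008.
4. R. Bailly, F. Denis. Absolute convergence of rational series is semi-decidable. *Inf. Comput.* 209, 2011.
5. B. Balle, P. Panangaden, D. Precup. Singular value automata and approximate minimization. arXiv:1711.05994.
6. R. Beigel, B. Fu. Circuits over PP and PL. *J. Comput. Syst. Sci.* 60, 2000.
7. J. Berstel, C. Reutenauer. *Noncommutative Rational Series with Applications*. Cambridge University Press, 2011.
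8. A. Bhattacharyya, G. Cormode, Y. Fu, K. S. Meel. Total variation distance estimation through domain reduction. arXiv:2609.18707, 2026.
9. A. Blum, A. Frieze, R. Kannan, S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica* 22, 1998.
10. A. Borodin, S. Cook, N. Pippenger. Parallel computation for well-endowed rings and space-bounded probabilistic machines. *Inf. Control* 58, 1983.
11. P. Borwein, T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. Amer. Math. Soc.* 134, 2006.
12. C. Cortes, M. Mohri, A. Rastogi. $L_p$ distance and equivalence of probabilistic automata. *Int. J. Found. Comput. Sci.* 18, 2007.
13. F. Denis, Y. Esposito. Learning classes of probabilistic automata. *COLT*, 2004.
14. F. Denis, Y. Esposito, A. Habrard. Learning rational stochastic languages. *COLT*, 2006.
15. J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *J. Comput. Syst. Sci.* 68, 2004.
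16. Y. Fu. On deterministically computing total variation distance via zonotope compression. arXiv:2609.24235, 2026.
17. F. R. Gantmacher. *The Theory of Matrices*, vol. 2. Chelsea, 1959.
18. A. Habrard, F. Denis, Y. Esposito. Using pseudo-stochastic rational languages in probabilistic grammatical inference. *ICGI*, 2006. arXiv:cs/0607085.
19. C. de la Higuera, J. Oncina. Computing the most probable string with a probabilistic finite state machine. *FSMNLP*, 2013.
20. T. M. Hoang, T. Thierauf. The complexity of the inertia. *FSTTCS*, 2002.
21. S. Kiefer. On computing the total variation distance of hidden Markov models. *ICALP*, 2018.
22. S. Kiefer, A. Murawski, J. Ouaknine, B. Wachter, J. Worrell. On the complexity of equivalence and minimisation for Q-weighted automata. *Log. Methods Comput. Sci.* 9, 2013.
23. P. Lancaster, M. Tismenetsky. *The Theory of Matrices*, 2nd ed. Academic Press, 1985.
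24. M. Ogihara. The PL hierarchy collapses. *SIAM J. Comput.* 27, 1998.

## 6 Annex

### 6.1 Proof of Lemma 3

Let $\beta=\lceil2d^2N^{1/\nu}\rceil\le3d^2N^{1/\nu}$ and $\sigma=2^{-3B}$. Since $N^{1-1/\nu}=N^{1/(k+1)}>48d^3B$, we have
$$8\beta dB\le N/2.\tag{6}$$
In particular $\beta\le2^B$ and $d\le2^B$.

*Step 1: setting the outliers aside.* Start with $\mathcal L=\mathcal X$ and with an empty list $\mathcal H$. For the current list $\mathcal L$, let
$$G=\sigma^2I+\sum_{y\in\mathcal L}yy^{\mathsf T}.$$
As long as some $x\in\mathcal L$ satisfies $x^{\mathsf T}G^{-1}x>1/\beta$, move it to $\mathcal H$ and update $G$.

Each move multiplies $\det G$ by $1-x^{\mathsf T}G^{-1}x\le e^{-1/\beta}$. Initially $\det G\le(\sigma^2+2^{3B})^d$ by Hadamard's inequality, and at all times $\det G\ge\sigma^{2d}$. Therefore
$$|\mathcal H|\le\beta d\ln(1+2^{9B})\le7\beta dB.$$
At the end, the Cauchy–Schwarz inequality gives, for every $x\in\mathcal L$ and every linear form $f$,
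$$\beta f(x)^2\le\sum_{y\in\mathcal L}f(y)^2+\sigma^2\sum_jf(e_j)^2.\tag{7}$$

*Step 2: replacing the other vectors.* Let $\Gamma$ be the cone generated by $\mathcal L$ and the $e_j$. Put $s=S(\mathcal L)+\beta\sigma\sum_je_j\in\Gamma$. We claim that
$$s-\beta x\in\Gamma\qquad\text{for all }x\in\mathcal L.\tag{8}$$
Let $f$ be a linear form that is nonnegative on $\Gamma$. Put $\mu=\max_{y\in\mathcal L}f(y)$ and $\lambda=\sigma\sum_jf(e_j)$, so that $f(s)=\sum_{y\in\mathcal L}f(y)+\beta\lambda$. If $\mu\le\lambda$, then $\beta\mu\le f(s)$. If $\mu>\lambda$, then (7) gives
$$\beta\mu^2\le\mu\sum_{y\in\mathcal L}f(y)+\lambda^2\le\mu f(s),$$
and again $\beta\mu\le f(s)$. Thus $f(s-\beta x)\ge0$ for every such $f$, and (8) follows from Farkas' lemma.

By [3], one can find in polynomial time vectors $x_1,\dots,x_h\in\mathcal L$, with $h\le d$, such that every vector of $\mathcal L$ is a linear combination of them with coefficients in $[-2,2]$. We take $h=0$ if $\mathcal L$ spans the zero space. By (8), the vector
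$$z=s-\frac\beta d\sum_{i=1}^hx_i=\frac1d\sum_{i=1}^h(s-\beta x_i)+\Big(1-\frac hd\Big)s$$
belongs to $\Gamma$.

Let $\mathcal Z$ consist of $\mathcal H$, of the vectors $\beta x_i/d$, and of $z$. This list satisfies item 2, and $S(\mathcal Z)=S(\mathcal X)+\beta\sigma\sum_je_j$. For every linear form $f$, the choice of $\beta$ gives
$$\sum_{x\in\mathcal L}|f(x)|^\nu\le N(2d)^\nu\sum_{i=1}^h|f(x_i)|^\nu\le\sum_{i=1}^h|f(\beta x_i/d)|^\nu.$$
Hence $\mathcal X\preceq\mathcal Z$.

*Step 3: rounding.* Let $\theta=2^{-4B}$. For $y\in\mathcal Z$, obtain $y'$ by rounding each coordinate of $(1+\theta)y$ upwards to a multiple of $2^{-8B}$. Let $\mathcal Y$ consist of these vectors $y'$ and of the $d$ vectors $2^{-2B}e_j$.

By (6), $|\mathcal Y|\le7\beta dB+2d+1\le N/2$. Rounding upwards adds nonnegative multiples of the $e_j$, so item 2 holds. All coordinates have absolute value $2^{O(B)}$, which gives item 4.

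For item 1, write
$$y=\frac1{1+\theta}\,y'+\frac\theta{1+\theta}\,g,\qquad g=\frac{(1+\theta)y-y'}\theta.$$
The coordinates of $g$ have absolute value at most $2^{-4B}$. By convexity,
$$|f(y)|^\nu\le|f(y')|^\nu+(d2^{-4B})^\nu\max_j|f(e_j)|^\nu.$$
Sum this over the at most $N$ vectors of $\mathcal Z$. Since $N(d2^{-4B})^\nu\le(Nd2^{-4B})^\nu\le(2^{-2B})^\nu$, we obtain $\mathcal Z\preceq\mathcal Y$.

Finally, each coordinate of $S(\mathcal Y)-S(\mathcal X)$ has absolute value at most
$$\beta\sigma+\theta(N2^B+\beta\sigma)+N2^{-8B}+2^{-2B}\le5\cdot2^{-2B}\le2^{-B}.$$
This proves item 3. All three steps take polynomial time in exact rational arithmetic. ∎

### 6.2 Proof of Lemma 4

Let $r$ be stochastic. By Lemma 1, it passes Step 1 of the algorithm. The cone $K$ is closed under products and contains the $E_j$.

Call $M^{2^i}$ the *target* of $\mathcal P_i$, and $\sum_{t<2^i}M^t$ the target of $\mathcal Q_i$. By (1), all targets have norm at most $C$. Put $\xi=BC2^{-B}$ and $\xi_i=(5C)^i\xi$. By (4), $\xi_i\le C^{-6}$ for all $i\le m$.

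We show by induction that $\mathcal P_i$ and $\mathcal Q_i$ are computed without rejection, that their entries lie in $K$, and that their sums are within $\xi_i$ of their targets. This is clear for $i=0$.

Assume it for some $i<m$. The lists $\mathcal P_i\mathcal P_i$ and $\mathcal Q_i\sqcup\mathcal P_i\mathcal Q_i$ have their entries in $K$. Their sums are $S(\mathcal P_i)^2$ and $S(\mathcal Q_i)+S(\mathcal P_i)S(\mathcal Q_i)$. These differ from the next targets by at most
$$\xi_i+2C\xi_i+\xi_i^2\le4C\xi_i.$$
Each application of Lemma 3 keeps the entries in $K$ and moves the sum by at most $C2^{-B}$. There are at most $B$ applications. So every list $\mathcal X$ reached inside Shrink has its sum within $4C\xi_i+\xi\le\xi_{i+1}\le1$ of the target. By (1),
$$\|\mathcal X\|\le C\|S(\mathcal X)\|\le2C^2.\tag{9}$$
Its coordinates are thus at most $2C^3\le2^B$ in absolute value, and no rejection occurs. This completes the induction.

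Let $T=2^m=C^8$. By (1),
$$(T+1)\|M^T\|\le\sum_{j=0}^T\|M^j\|\|M^{T-j}\|\le C^2,$$
so $\|M^T\|\le C^{-6}$. It follows that $\|\mathcal P_m\|\le C(\|M^T\|+\xi_m)\le2C^{-5}\le\frac12$. By (9), $\|\mathcal Q_m\|\le2C^2$. Since $\iota X\tau\ge0$ for $X\in K$,
$$\sum_{X\in\mathcal Q_m}|\iota X\tau|=\iota S(\mathcal Q_m)\tau\le r(\Sigma^{<T})+C\xi_m\le1+C^{-5}.$$
The expression tested in Step 5 is therefore at most $1+C^{-5}+8C^{-2}\le2$, and the algorithm accepts. ∎

### 6.3 Proof of Theorem 3

A GapL function is the difference between the numbers of accepting and rejecting computations of a nondeterministic machine working in logarithmic space and polynomial time. We use three known facts.

- A set is in PL if and only if it has the form $\{x:g(x)>0\}$ with $g\in$ GapL [2].
- GapL is closed under subtraction, under uniform sums and products of polynomially many terms, and under iterated products and determinants of polynomial-size matrices with GapL entries [1, 2].
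- PL is closed under logspace-uniform, polynomial-size, constant-depth Boolean combinations of PL conditions [6, 24].

*Upper bound.* We avoid minimization by considering two scalar sequences. Let $R=\sum_{i<n}\big(\sum_xM_x\otimes M_x\big)^i$, and put
$$s_t=\iota M^t\tau,\qquad c_t=\sum_{|u|,|v|<n}r(u\Sigma^tv)^2=(\iota\otimes\iota)\,R\,(M\otimes M)^t\,R\,(\tau\otimes\tau).$$
By Lemma 1, $r$ is pseudo-stochastic if and only if $c_t\to0$ and $\sum_ts_t=1$.

Both sequences satisfy linear recurrences of order at most $n^2$. For $t\le2n^2$, their terms are integer polynomials of degree at most $8n^2$ in the parameters of $A$. Let $D$ be the product of all the input denominators, raised to the power $8n^2$. Then $D$, $Ds_t$ and $Dc_t$ are GapL functions for these values of $t$.

Let $(y_t)$ be either $(Ds_t)$ or $(Dc_t)$. Put $\Delta_j=\det(y_{i+i'})_{0\le i,i'<j}$, with $\Delta_0=1$. By Kronecker's theorem on Hankel matrices [17], the degree $h$ of the minimal polynomial of $(y_t)$ is the largest $j\le n^2$ with $\Delta_j\ne0$. Write $a_0+a_1z+\dots+a_hz^h$ for this polynomial multiplied by $\Delta_h$. By Cramer's rule, the $a_j$ are signed maximal minors of $(y_{i+i'})_{0\le i<h,\,0\le i'\le h}$. For each candidate value of $h$, they are therefore GapL functions.

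The sequence tends to zero if and only if all roots of this polynomial lie in the open unit disc. Let $T_1$ and $T_2$ be the lower triangular Toeplitz matrices with first columns $(a_h,\dots,a_1)$ and $(a_0,\dots,a_{h-1})$. By the Schur–Cohn criterion [23], the root condition holds if and only if $T_1T_1^{\mathsf T}-T_2T_2^{\mathsf T}$ is positive definite, that is, if and only if all its leading principal minors are positive. The condition is empty when $h=0$. These minors are GapL functions. Taking a disjunction over the possible values of $h$ shows that $c_t\to0$ is a PL condition.

Suppose now that $c_t\to0$. Then $s_t\to0$, since $s_t^2\le c_t$. Let $a_0,\dots,a_h$ be the coefficients associated with $(Ds_t)$. All roots lie in the open unit disc, so $s=\sum_ts_t$ exists and $\sum_ja_j\ne0$. Summing the relations $\sum_ja_js_{t+j}=0$ over $t\ge0$ gives $\sum_ja_j\big(s-\sum_{i<j}s_i\big)=0$. Hence $s=1$ if and only if
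$$\sum_{j=0}^ha_j\Big(D-\sum_{i<j}Ds_i\Big)=0.$$
For each candidate $h$, this is the vanishing of a GapL function. The whole problem is thus in PL.

*Lower bound.* Let $\{x:g(x)>0\}$ be a set in PL. Replacing $g$ by $2g-1$, we may assume that $g$ never vanishes. We may also assume that, on input $x$, the machine has at most two choices at each step and that all its computations have the same polynomial length $t\ge1$. Then $\theta=g(x)/2^{t+1}$ satisfies $0<|\theta|\le\frac12$.

Label all edges of the configuration graph by one letter $a$ with weight 1, and give the halting configurations the final weights $\pm2^{-t-1}$. This is an MA for the series $f=\theta a^t$. The usual constructions for sum, product and star then produce, in logarithmic space, an MA for $r=(a^t-f)^*f$. This series satisfies
$$r(a^{jt})=\theta(1-\theta)^{j-1}\qquad(j\ge1)$$
and vanishes elsewhere. If $g(x)>0$, it is a stochastic language. If $g(x)<0$, then $r(\Sigma^{jt})$ is unbounded, so $r$ is not pseudo-stochastic. ∎
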